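\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Defn.}
\newtheorem{example}{Ex.}
\newtheorem{prop}{Prop.}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\huge Communicating over a Dirty Classical-Quantum MAC at Low Cost: Abelian Structure and a Hierarchy of Iterated Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite classical-quantum multiple access channel whose $K$ senders observe independent, full-support state sequences non-causally. Each sender may overwrite a fraction $\tau$ of its sequence, and the output depends arbitrarily on the resulting symbols. Coset codes are known to help when the channel adds its inputs. We ask what any code can achieve on an arbitrary channel, and determine the order of every sender's capacity as $\tau\to0$. All rates are $O(\tau)$ unless the receiver can read, without error, a non-constant sum of functions of the individual inputs in an abelian group. In general, a sender's capacity is either $O(\tau)$ or of order $\tau\log\cdots\log(1/\tau)$. The number of logarithms is an explicit algebraic invariant that can take any value from $1$ to $K$, and union coset codes attain each of these orders. For two senders we find the leading constants of the superlinear rates and the first-order capacity region. For a Latin square channel with uniform states and small $\tau$, the single-sender bound is achievable if and only if the square is, up to relabelling, the table of an abelian group.
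\end{abstract}

\section{Introduction}

Suppose $K$ transmitters (Txs) share a classical-quantum (CQ) multiple access channel (MAC). Tx $j$ observes an IID state sequence $S_j^n$ in advance and turns it into an input $X_j^n$ by changing a fraction $\tau$ of its symbols. The states of different Txs are independent and have full support. The receiver (Rx) knows none of them, and obtains a quantum state $\rho_{x_1\cdots x_K}$ in each channel use. We call this a \textit{dirty QMAC}. It is the instance of Padakandla's CQ MAC with distributed states (QMSTx) \cite{Pad} in which additive interference precedes an arbitrary channel and the cost is Hamming weight. Our goal is to find its capacity as $\tau\to0$.

Three questions motivate this study. Firstly, does a large coding gain require algebraic structure in the channel? When the Rx observes $X_1\oplus X_2$ and the states are uniform bits, linear codes achieve about $\tau\log(1/\tau)$, whereas single-letter IID coding achieves only $O(\tau)$ \cite{PhiZam}. The union coset codes (UCCs) of \cite{PadPra,Pad} carry this idea to general channels. These are achievability results, and they leave open that some other kind of code could align the states on a channel unrelated to any group. We rule this out at low cost. Call $\sum_j\alpha_j(x_j)$ a \textit{parity} if it takes values in an abelian group and the Rx can read it without error. If every parity is constant, then no code, whatever its structure or decoding measurement, achieves more than $O(\tau)$. This is the order obtained by simply cancelling the states a fraction $\tau$ of the time.

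Secondly, what can be achieved when structure is present? Thm.~\ref{Thm:Main} assigns to each Tx a \textit{level} in $\{1,\ldots,K,\infty\}$, found by linear algebra over the integers. A Tx of finite level $r$ has capacity
\[
\Theta\Big(\tau\,\underbrace{\log\cdots\log}_{r}\frac1\tau\Big),
\]
and a Tx of infinite level has capacity $O(\tau)$. All levels occur, and UCCs attain the stated order at every finite level. For two Txs the leading constant is $1$, and we also obtain the first-order capacity region (Thm.~\ref{Thm:Two}).

Thirdly, when can the states be aligned with no loss at all? For a Latin square channel with uniform states and small $\tau$, this is possible exactly when the square is an abelian group table up to relabelling (Thm.~\ref{Thm:Latin}). In that case every optimal code is a UCC up to $o(n)$ bits (Cor.~\ref{Cor:Codes}). We do not determine the capacity of a general channel at a fixed $\tau$, nor the leading constant for every channel with $K\geq3$.

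Sec.~\ref{Sec:Role} introduces parities and levels through examples. Sec.~\ref{Sec:Main} proves the main theorem, Sec.~\ref{Sec:Two} treats two Txs, and Sec.~\ref{Sec:Latin} treats Latin squares. The converses rest on one inequality, Prop.~\ref{Prop:Decay}, which is proved in the Appendix.

Coding with non-causal state information originates with Gelfand and Pinsker \cite{GelPin}, gains from algebraic closure with K\"orner and Marton \cite{KorMar}, and the general theory of capacity per unit cost with Verd\'u \cite{Ver}. Zamir \cite{Zam} raised the question of channels that lack structure, and studied sum-product examples. Heidari, Shirani and Pradhan \cite{HSP} proved that optimal codes for a particular three-user MAC with feedback need a closure property. Bernard and Padakandla \cite{BerPad} recently evaluated the single-letter rate of a non-commuting single-sender example.

Our parities are the abelian embeddings that Bhangale, Khot and Minzer \cite{BKM} introduced for constraint satisfaction. The principle that high-degree functions cannot correlate without such an embedding, and the use of repeated Cauchy--Schwarz steps to prove it, come from that work and its continuation with Liu \cite{BKLM}. For groups the principle is a form of Gowers' quasirandomness \cite{Gow}. A coding converse needs decay that is \textit{exponential} in the degree, because codebooks have exponentially small density. Prop.~\ref{Prop:Decay} provides this for independent inputs and an arbitrary quantum output. To our knowledge, no converse of this kind was known for channels with distributed states.

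\section{Preliminaries and Problem Statement}

Logarithms are binary, $h$ is the binary entropy function and $[K]=\{1,\ldots,K\}$. We put $\ell_0=1/\tau$ and $\ell_r=\log\ell_{r-1}$. Unless stated otherwise, constants depend only on the channel and $\tau$ is sufficiently small.

A dirty QMAC consists of (i) finite sets $\CX_1,\ldots,\CX_K$, (ii) a probability mass function $p_j$ of full support on each $\CX_j$, and (iii) density operators $\rho_x$ on a finite-dimensional space, indexed by $x\in\Omega=\prod_j\CX_j$. The states are IID across time with law $p=\prod_jp_j$. We write $p_*=\min_{j,a}p_j(a)$ and $\rho_{x^n}=\bigotimes_t\rho_{x_t}$.

\begin{definition}
A code of length $n$ consists of encoders $e_j:[M_j]\times\CX_j^n\to\CX_j^n$ and a POVM $(\lambda_m)$ indexed by $m\in\prod_j[M_j]$. The messages $\mathsf M_j$ are uniform and independent of each other and of the states. Tx $j$ sends $X_j^n=e_j(\mathsf M_j,S_j^n)$. The success probability is $\E\tr(\lambda_{\mathsf M}\rho_{X^n})$, and the cost of Tx $j$ is $n^{-1}\E|\{t:X_{jt}\neq S_{jt}\}|$.
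\end{definition}

\begin{definition}
The capacity region $\mathscr C(\tau)$ is the set of $(R_1,\ldots,R_K)$ for which there are codes with $n^{-1}\log M_j\to R_j$, success probability tending to $1$, and limiting cost at most $\tau$ for each Tx. We write $C_j(\tau)$ and $C_\Sigma(\tau)$ for the suprema of $R_j$ and $\sum_jR_j$ over $\mathscr C(\tau)$.
\end{definition}

Norms and inner products of real functions are taken with respect to the state distributions. For a function $F$ on $\Omega^n$, let
\[
T(F)=\sum_{x^n}p^n(x^n)F(x^n)\rho_{x^n},\qquad\text{so that }\|T(F)\|_1\leq\|F\|_1 .
\]
If the inputs are independent and $X_j^n$ has density $f_j$ with respect to $p_j^n$, the Rx holds $T(f_1\otimes\cdots\otimes f_K)$.

Given a partition of $\CX_j$, let $\mathsf E$ be the conditional expectation given the class. A function $g$ on $\CX_j^n$ is the orthogonal sum of components $g_U$, $U\subseteq[n]$, obtained by applying $I-\mathsf E$ in the positions of $U$ and $\mathsf E$ elsewhere. We call $|U|$ the \textit{degree} of $g_U$ and put $g^{\leq k}=\sum_{|U|\leq k}g_U$. The noise operator $N_z=(zI+(1-z)\mathsf E)^{\otimes n}$ multiplies $g_U$ by $z^{|U|}$. When no partition is mentioned, it has a single class.

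\section{Role of Algebraic Structure in the Channel}
\label{Sec:Role}

\subsection{Parities}

Join $x,x'\in\Omega$ if $\rho_x\rho_{x'}\neq0$, and call the connected components \textit{cells}. Outputs from different cells have orthogonal supports, so the Rx can identify the cell without error.

\begin{definition}
A \textit{parity} is a family of maps $\alpha_j$ from $\CX_j$ to a common abelian group such that $\sum_j\alpha_j(x_j)$ is constant on each cell. Tx $j$ is \textit{active} if some parity has $\alpha_j$ non-constant. It is \textit{autonomous} if some non-constant function of $x_j$ alone is constant on each cell.
\end{definition}

There is a universal parity. Let $\Gamma$ be the free abelian group with a generator $[j,a]$ for each $j\in[K]$ and $a\in\CX_j$, and put $[x]=\sum_j[j,x_j]$. Let $\mathcal R$ be the subgroup generated by the differences $[x']-[x]$ with $x,x'$ in a common cell. Parities correspond to homomorphisms defined on $\Gamma/\mathcal R$. Write
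\begin{equation}
\label{Eqn:Equiv}
a\approx_j a'\quad\text{if}\quad[j,a']-[j,a]\in\mathcal R .
\end{equation}
Then Tx $j$ is active if and only if $\approx_j$ has more than one class, which can be decided by computing a Smith normal form. Since $\Gamma/\mathcal R$ is finitely generated, an active Tx is active in a parity with values in $\Z_Q$ for some prime power $Q$. We call $Q$ the \textit{modulus} of that parity.

\begin{example}
\label{Ex:Group}
Let $\CX_1=\CX_2=G$ be a finite group, and let the Rx observe the product $x_1x_2$.
\end{example}
Here a parity satisfies $\alpha_2(gb)-\alpha_2(b)=\alpha_1(ag)-\alpha_1(a)$. The common value depends only on $g$, and is a homomorphism from $G$ to an abelian group. For the alternating group $A_5$ every parity is therefore constant. The channel is noiseless and $G^n$ has many subgroups, yet Thm.~\ref{Thm:Main} shows that its capacity is only $\Theta(\tau)$.

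\subsection{Levels}

A Tx that is not active may still profit from one that is.

\begin{example}
\label{Ex:Chain}
Let $x_j=(a_j,b_j)\in A_5\times A_5$, and let the Rx observe $(a_1,\,b_1a_2,\,b_2a_3,\ldots,b_{K-1}a_K)$.
\end{example}
Tx $1$ can send about $n\tau\ell_1$ bits through $a_1$. Suppose it spends them on describing its own state on a sub-block of length $n'=\Theta(n\tau\ell_1)$, in the spirit of \cite{LapSte}. On that sub-block the Rx sees $a_2$. Tx $2$ places all of its $n\tau$ changes there, and sends $\log\binom{n'}{n\tau}\approx n\tau\ell_2$ bits. It can in turn describe its state on a shorter sub-block for the benefit of Tx $3$, and so on. This suggests the following invariant.

\begin{definition}
For $J\subseteq[K]$, let $\rho^J$ be the channel $x\mapsto\rho_x\otimes|x_J\rangle\langle x_J|$, which reveals the inputs of the Txs in $J$. Put $J_0=\emptyset$ and
\[
J_r=J_{r-1}\cup\{j:\text{Tx $j$ is active in }\rho^{J_{r-1}}\}.
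\]
The \textit{level} of Tx $j$ is the least $r$ with $j\in J_r$, and is $\infty$ if there is none.
\end{definition}

A finite level is at most $K$. In Ex.~\ref{Ex:Chain}, Tx $j$ has level $j$. Indeed, if Txs $1,\ldots,r-1$ are revealed, the Rx can read $a_r$. For $i>r$, the argument of Ex.~\ref{Ex:Group} applied to $(b_{i-1},a_i)$ shows that $\alpha_i$ does not depend on $a_i$. Applied to $(b_i,a_{i+1})$, it shows that $\alpha_i$ does not depend on $b_i$ for $i<K$. The symbol $b_K$ does not affect the output.

\section{Low-Cost Capacity of a General Dirty QMAC}
\label{Sec:Main}

\begin{theorem}
\label{Thm:Main}
Consider any dirty QMAC, and let $\tau\to0$.
\begin{enumerate}
\item Suppose Tx $j$ has finite level $r$, and is active in a parity of $\rho^{J_{r-1}}$ whose modulus is the $\nu$-th power of a prime. Then
\[
\frac1\nu\,\tau\ell_r-O(\tau)\;\leq\;C_j(\tau)\;\leq\;\tau\ell_r+O(\tau).
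\]
\item Suppose Tx $j$ has infinite level. Then $C_j(\tau)=\Theta(\tau)$, unless $\rho_x$ does not depend on $x_j$, in which case $C_j(\tau)=0$.
\end{enumerate}
In particular, $C_\Sigma(\tau)=\Theta(\tau\log(1/\tau))$ if the channel has a non-constant parity, and $C_\Sigma(\tau)=O(\tau)$ otherwise.
\end{theorem}

Secs.~\ref{SubSec:Code} and \ref{SubSec:Higher} prove achievability. The converse occupies Secs.~\ref{SubSec:Degree} to \ref{SubSec:Collate}. Its idea is that a cheap encoder can store many bits only in components of high degree, and that the channel destroys these components unless a parity protects them.

\subsection{Code Structure and Encoding}
\label{SubSec:Code}

Fix a parity of modulus $Q=\pi^\nu$, with $\pi$ prime, in which Tx $j$ is active. Subtract constants so that each $\alpha_i$ takes the value $0$, and let $A_i\leq\Z_Q$ be generated by its values. On a block of length $n'$, draw a uniform matrix $\sH\in\Z_Q^{k\times n'}$ and independent uniform dithers $\delta_i\in A_i^k$. To send $m_i\in A_i^k$, Tx $i$ looks for a word within Hamming distance $w$ of its state such that
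\begin{equation}
\label{Eqn:Coset}
\sH\,\alpha_i(x_i^{n'})=m_i+\delta_i ,
\end{equation}
where $\alpha_i$ is applied symbol by symbol. The bins of all Txs thus lie in cosets of the common code $\ker\sH$, as in a UCC \cite{Pad}. A Tx with $A_i=0$ changes nothing.

\begin{prop}
\label{Prop:Hash}
For every state sequence and every $m_i$, the search fails with probability at most $Q^k/\binom{n'}{w}$.
\end{prop}
\begin{proof}
Assume $A_i\neq0$. The non-generators of the cyclic group $A_i$ form a proper subgroup, and the values of $\alpha_i$ meet at least two of its cosets. So every symbol has a replacement that changes $\alpha_i$ by a generator of $A_i$. Making these replacements on a set of $w$ positions gives $\binom{n'}w$ candidates. The $\alpha_i$-images of two candidates differ by a generator in some position. Hence the vectors $\sH\alpha_i(x_i^{n'})-\delta_i$ are uniform on $A_i^k$ and pairwise independent. Chebyshev's inequality finishes the proof.
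\end{proof}

\subsection{Decoding and Higher Levels}
\label{SubSec:Higher}

Let $w=\lfloor\tau n\rfloor$ and set $m_i=0$ for $i\neq j$. The Rx reads the parity in each position, applies $\sH$ and subtracts the dithers. By \eqref{Eqn:Coset} it obtains $m_j$. Taking $k=\lfloor(\log\binom{n'}w-\sqrt n)/\log Q\rfloor$, Tx $j$ conveys at least
\begin{equation}
\label{Eqn:Bits}
k\log\pi\;\geq\;\frac w\nu\log\frac{n'}w-o(n)
\end{equation}
bits. For $r=1$ we take $n'=n$.

We continue by induction on $r$. The scheme for level $r$ will have two properties: only Txs in $J_r$ change symbols, and for every message and all state sequences the failure probability over the random code vanishes uniformly.

Let $r\geq2$. Divide the first half of the block into $K$ equal parts. For each $i\in J_{r-1}$, run the scheme of Tx $i$ in part $i$, with $\lfloor w/K\rfloor$ changes allowed per Tx. It conveys $\Omega(w\ell_{r-1})$ bits. Tx $i$ uses them to describe its state on a fixed sub-block of the second half, of length $n'=\Theta(w\ell_{r-1})$, and leaves that sub-block unchanged. There the Rx can read the parity of $\rho^{J_{r-1}}$ and subtract the terms of the Txs in $J_{r-1}$. The other Txs have spent nothing so far, and use \eqref{Eqn:Coset} on the sub-block. By \eqref{Eqn:Bits} the rate is at least $\nu^{-1}\tau\ell_r-O(\tau)$. Both properties are preserved, and averaging yields a deterministic code.

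Finally, suppose $\rho_x\neq\rho_{x'}$ for two inputs that differ only in coordinate $j$. All Txs can overwrite the first $w$ symbols, with Tx $j$ choosing between $x$ and $x'$. This gives $C_j(\tau)=\Omega(\tau)$.

\subsection{Low and High Degrees}
\label{SubSec:Degree}

Call a probability density $f$ with respect to $p_j^n$ \textit{$w$-close} if a word with that density can be coupled with $S_j^n$ so that the two always differ in at most $w$ positions. Put $c_0=e/p_*$. The first bound below is a smoothing estimate of the kind used in \cite{PolWu}.

\begin{prop}
\label{Prop:Low}
If $f$ is $w$-close, $0<\eta<1$ and $k>0$, then
\[
\|N_{1-\eta}f\|_\infty\leq(\eta p_*)^{-w},\qquad
\|f^{\leq k}\|_2^2\leq\Big[c_0\Big(1+\frac kw\Big)\Big]^w,\qquad
\|f\|_\infty\leq\Big[c_0\Big(1+\frac nw\Big)\Big]^w .
\]
\end{prop}
\begin{proof}
The function $N_{1-\eta}f$ is the density obtained after resampling each symbol from $p_j$ with probability $\eta$. The transition probabilities of this noise lie in $[\eta p_*,1]$. Changing $w$ input symbols therefore multiplies any output probability by at most $(\eta p_*)^{-w}$. Since $S_j^n$ yields the density $1$, the first bound follows. Next,
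\begin{equation}
\label{Eqn:Level}
\|f^{\leq k}\|_2^2\leq(1-\eta)^{-k}\langle f,N_{1-\eta}f\rangle\leq(1-\eta)^{-k}\|N_{1-\eta}f\|_\infty .
\end{equation}
The choice $\eta=w/(w+k)$ has $(1-\eta)^{-k}\leq e^w$ and gives the second bound. The third follows in the same way from $f\leq(1-\eta)^{-n}N_{1-\eta}f$.
\end{proof}

\begin{prop}
\label{Prop:Decay}
Every dirty QMAC has constants $c_1,c_2>0$ with the following property. Let $J\subseteq[K]$ and $j\notin J$, and suppose Tx $j$ is not autonomous in $\rho^J$. Let $f_i$ be a $w$-close density for $i\in J$, and any real function for $i\notin J$. Suppose all components of $f_j$ have degree at least $k$ with respect to the partition $\approx_j$ of the channel $\rho^J$. Then, for every $n$,
\[
\|T(f_1\otimes\cdots\otimes f_K)\|_1\leq K\,2^{c_1w-c_2k}\prod_{i\notin J}\|f_i\|_2 .
\]
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

If Tx $j$ is not active in $\rho^J$, then it is not autonomous and the partition has one class. Note that a Tx in $J$ contributes only a factor $2^{O(w)}$, however large the norm of its density.

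\subsection{Success Probability Analysis}

\begin{prop}
\label{Prop:Success}
For each $b\geq1$ there is a constant $c_3$ such that the following holds with
\[
d_0=1/\tau,\qquad d_r=c_3\log(2+d_{r-1}).
\]
Suppose each encoder, possibly using private randomness, changes at most $w$ symbols, where $w\geq\tau n$. Then for every $r\geq0$ and $j\notin J_r$, the success probability is at most
\[
M_j^{-1/2}\,[c_0(1+d_r)]^{w/2}+(3K)^r2^{-bw}.
\]
\end{prop}
\begin{proof}
Let $f_{i,m_i}$ be the density of $X_i^n$ given the message $m_i$. It is $w$-close. For a vector $\mathbf k=(k_1,\ldots,k_K)$ of cutoffs, define
\[
P(\mathbf k)=\E_m\tr\Big[\lambda_m\,T\Big(\bigotimes_if_{i,m_i}^{\leq k_i}\Big)\Big],
\]
with $m$ uniform. The success probability is $P(n,\ldots,n)$.

\textit{Claim}: Suppose $k_i=n$ for all $i\in J_r$, and let $j\notin J_r$. Replacing $k_j$ by $\min\{k_j,wd_r\}$ changes $P(\mathbf k)$ by at most $\epsilon_r=(3K)^r2^{-bw}$.

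For $r=0$ nothing changes, because $wd_0\geq n$. Let $r\geq1$, and consider the two vectors being compared. In each, lower every cutoff outside $J_{r-1}$ to at most $wd_{r-1}$, one at a time. By induction, the total error is at most $2K\epsilon_{r-1}$. The new vectors differ only in coordinate $j$. By linearity, the difference of their values involves a $j$-th factor whose components all have degree above $wd_r$. By Prop.~\ref{Prop:Low}, this factor and every other factor outside $J_{r-1}$ has squared norm at most $[c_0(1+d_{r-1})]^w$. The factors in $J_{r-1}$ are $w$-close densities, and Tx $j$ is not active in $\rho^{J_{r-1}}$. Prop.~\ref{Prop:Decay} bounds the difference by
\[
K\,2^{c_1w-c_2wd_r}[c_0(1+d_{r-1})]^{Kw/2}.
\]
Choose $c_3$ so that $c_2c_3\log(2+d)\geq b+c_1+\frac K2\log[c_0(1+d)]$ for all $d\geq0$. The last display is then at most $K2^{-bw}$. Since $2K\epsilon_{r-1}+K2^{-bw}\leq\epsilon_r$, the claim follows.

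Now truncate only Tx $j$, and fix the other messages. Let $\phi_{m_j}(x_j^n)$ be the probability that the Rx outputs $m$ when Tx $j$ sends $x_j^n$. These functions are non-negative and $\sum_{m_j}\phi_{m_j}\leq1$, so $\E_{m_j}\|\phi_{m_j}\|_2^2\leq1/M_j$. Cauchy--Schwarz and Prop.~\ref{Prop:Low} give
\[
\E_{m_j}\big\langle f_{j,m_j}^{\leq wd_r},\phi_{m_j}\big\rangle\leq M_j^{-1/2}[c_0(1+d_r)]^{w/2}.\qedhere
\]
\end{proof}

\subsection{Collating the Bounds}
\label{SubSec:Collate}

Take reliable codes of limiting cost at most $\tau$. Fix $\tau'>\tau$ and put $w=\lceil\tau'n\rceil$. Modify each encoder to leave its state unchanged whenever it would change more than $w$ symbols. By Markov's inequality and the independence of the Txs, no modification occurs with probability at least $(1-\tau/\tau')^K-o(1)$. So the success probability of the modified codes stays bounded away from zero. We refer to these as the \textit{truncated codes}.

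Apply Prop.~\ref{Prop:Success} with $b=1$, let $n\to\infty$, and then let $\tau'\downarrow\tau$. This gives
\begin{equation}
\label{Eqn:Outer}
C_j(\tau)\leq\tau\log[c_0(1+d_r)]\qquad\text{whenever }j\notin J_r .
\end{equation}
For fixed $r$, induction gives $d_r=O(\ell_r)$. A Tx of level $r$ lies outside $J_{r-1}$, so $C_j(\tau)\leq\tau\log\ell_{r-1}+O(\tau)=\tau\ell_r+O(\tau)$.

For a Tx of infinite level, \eqref{Eqn:Outer} holds for all $r$. The map $d\mapsto c_3\log(2+d)$ is increasing, concave, sublinear and positive at $0$. Its iterates converge to its unique positive fixed point, which does not depend on $\tau$. Letting $r\to\infty$ gives $C_j(\tau)=O(\tau)$. This completes the proof of Thm.~\ref{Thm:Main}. \hfill$\square$

\medskip
The converse extends to QMSTxs in which the output depends on inputs and states separately.

\begin{corollary}
\label{Cor:General}
Consider a finite QMSTx with outputs $\rho_{x,s}$ and independent full-support states. Let each Tx have an input $0$ of cost zero, and let its other inputs cost one. Suppose the support of every $\rho_{x,s}$ lies in the span of the supports of those $\rho_{0,s'}$ for which $s_i'=s_i$ whenever $x_i=0$. Compute the levels from the channel $s\mapsto\rho_{0,s}$. Then $C_j(\tau)\leq\tau\ell_r+O(\tau)$ at finite level $r$, and $C_j(\tau)=O(\tau)$ at infinite level.
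\end{corollary}
\begin{proof}
There is a constant $c\geq1$ with $\rho_{x,s}\leq c\,\E\rho_{0,S'}$, where $S'$ is obtained from $s$ by resampling the coordinates with $x_i\neq0$. Truncate the encoders as above, so that at most $Kw$ positions have $x\neq0$. The success probability is then at most $c^{Kw}$ times that of a code for the dirty QMAC $s\mapsto\rho_{0,s}$, in which each Tx resamples at most $w$ symbols. Apply Prop.~\ref{Prop:Success} with $b=1+K\log c$ and argue as before.
\end{proof}

Consider the non-commuting example in \cite[Ex.~1]{Pad}, with angle $0<\theta<\pi/2$. Its two zero-cost outputs are distinct, non-orthogonal pure qubit states, and changing either state bit exchanges them. Cor.~\ref{Cor:General} shows that its sum capacity is $O(\tau)$, in contrast with $h(\tau)$ at $\theta=0$.

\section{First-Order Optimality of UCCs for Two Senders}
\label{Sec:Two}

\begin{theorem}
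\label{Thm:Two}
Consider any dirty QMAC with $K=2$, and let $\tau\to0$.
\begin{enumerate}
\item According as Tx $j$ has level $1$, $2$ or $\infty$, its capacity $C_j(\tau)$ equals
\[
\tau\log\frac1\tau+O(\tau),\qquad\tau\log\log\frac1\tau+O(\tau)\qquad\text{or}\qquad O(\tau).
\]
\item The set $\mathscr C(\tau)/(\tau\ell_1)$ converges in Hausdorff distance. If both Txs are autonomous, the limit is $[0,1]^2$. Otherwise it is
\[
\{(u_1,u_2)\geq0:\ u_1+u_2\leq1,\ \ u_j=0\text{ if Tx $j$ is not active}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part 1}: By Thm.~\ref{Thm:Main}, it suffices to show that on any channel with two Txs an active Tx is active modulo a prime. Let $(\alpha_1,\alpha_2)$ be a parity in $\Z_Q$ in which $\alpha_2$ is non-constant and takes the value $0$. Let $A_2$ be generated by the values of $\alpha_2$, and let $\operatorname{rep}(y)$ be a fixed representative of the coset $y+A_2$. Put $\alpha_1'=\alpha_1-\operatorname{rep}(\alpha_1)$. Then
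\[
\alpha_1'+\alpha_2=(\alpha_1+\alpha_2)-\operatorname{rep}(\alpha_1+\alpha_2),
\]
so $(\alpha_1',\alpha_2)$ is a parity with values in $A_2$. Compose it with a surjective homomorphism from $A_2$ onto a group of prime order. The second map remains non-constant.

\textit{Part 2}: If both Txs are autonomous, each has a binary parity involving only its own input. Each uses half of the block, and \eqref{Eqn:Bits} gives both the rate $\tau\ell_1-O(\tau)$. The other inner bounds follow from Part 1 by time sharing. It remains to bound the sum rate when one Tx, say Tx $2$, is not autonomous.

Consider the truncated codes, and put $D=w\log[c_0(1+1/\tau)]$. By Prop.~\ref{Prop:Low}, all input densities are at most $2^D$. The success probability is therefore at most
\begin{equation}
\label{Eqn:Sum}
\frac{2^D}{M_1}\,\E_{m_2}\tr\big[\lambda'_{m_2}T(1\otimes f_{2,m_2})\big],\qquad\lambda'_{m_2}=\sum_{m_1}\lambda_{m_1m_2}.
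\end{equation}
The single-sender channel $x_2\mapsto\sum_{x_1}p_1(x_1)\rho_{x_1x_2}$ has one cell, since Tx $2$ is not autonomous. Prop.~\ref{Prop:Decay}, with the constants of this channel, gives $\|T(1\otimes g)\|_1\leq2^{c_1w-c_2i}\|g\|_2$ when all components of $g$ have degree $i$.

Fix $\gamma>0$ and $0<\eta<1/2$. Let $k=\lceil\gamma D\rceil$ and $N=N_z$ with $z^k=1-\eta$. Define
\[
L=\sum_{l=k}^{2k}\binom{2k}lN^l(I-N)^{2k-l}.
\]
Every term contains $N^k=N_{1-\eta}$, so $\|Lf_{2,m_2}\|_\infty\leq9^k(\eta p_*)^{-w}$. Hence $Lf_{2,m_2}$ contributes at most $2^D9^k(\eta p_*)^{-w}/(M_1M_2)$ to \eqref{Eqn:Sum}.

On degree $i$, the operator $I-L$ multiplies by the probability that a binomial variable with parameters $2k$ and $1-z^i$ exceeds $k$. Since $1-z^i\leq2\eta i/k$, this is at most $(8\eta i/k)^k$. Also $2^{-c_2i}(i/k)^k\leq c_2^{-k}$ for all $i$. So $(I-L)f_{2,m_2}$ contributes at most
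\[
n\,2^{3D/2+c_1w}(8\eta/c_2)^k .
\]
As $w\leq D$, this tends to zero if $\eta$ is small enough in terms of $\gamma$ and the channel. Thus $C_\Sigma(\tau)\leq(1+\gamma\log9)\tau\ell_1+O_\gamma(\tau)$ for every $\gamma>0$.
\end{proof}

\section{Aligning the States without Loss}
\label{Sec:Latin}

Let $K=2$ and $\CX_1=\CX_2=\CX$ with $|\CX|=q\geq2$. Let the states be uniform, and let the Rx observe the classical symbol $Y=X_1*X_2$, where $*$ is a Latin square on $\CX$. For $\tau<1-1/q$ put $B(\tau)=h(\tau)+\tau\log(q-1)$. This is the capacity of one Tx when the input of the other is held fixed. The Latin property and Fano's inequality give
\begin{equation}
\label{Eqn:Genie}
H(Y^n|\mathsf M)\geq H(X_j^n|\mathsf M_j)\geq I(X_j^n;S_j^n|\mathsf M_j)\geq n[\log q-B(\tau)]-o(n),
\end{equation}
so $C_\Sigma(\tau)\leq B(\tau)$. Philosof and Zamir \cite{PhiZam} proved equality for $q=2$.

Fix $x_0\in\CX$, and consider the parity $\alpha_j(a)=[j,a]-[j,x_0]$ in $\Gamma/\mathcal R$. Let $A_j$ be generated by the values of $\alpha_j$. Since $a*S_2$ is uniform, the law of $\alpha_1(a)+\alpha_2(S_2)$ does not depend on $a$. The law of $\alpha_2(S_2)$ is therefore invariant under $A_1$, and $A_1\subseteq\alpha_2(\CX)\subseteq A_2$. By symmetry $A_1=A_2$. We call this finite group the \textit{abelian quotient} $A$ of the square. Each $\alpha_j$ maps onto $A$, and its fibres are the classes of $\approx_j$, all of size $q/|A|$. We have $|A|=q$ exactly when relabelling rows, columns and symbols turns the square into an abelian group table.

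\begin{theorem}
\label{Thm:Latin}
Consider a Latin square channel with uniform states. If $|A|=1$, then $C_\Sigma(\tau)=\Theta(\tau)$. Otherwise, for all sufficiently small $\tau$,
\[
h(\tau)+\tau\log(|A|-1)\;\leq\;C_\Sigma(\tau)\;\leq\;h(\tau)+\tau\log\Big(q-\frac q{|A|}\Big)+O(\tau^2\ell_1).
\]
Consequently there is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0)$, we have $C_\Sigma(\tau)=B(\tau)$ if and only if the square is an abelian group table up to relabelling.
\end{theorem}
\begin{proof}
The case $|A|=1$ is contained in Thm.~\ref{Thm:Main}. The last assertion follows from the bounds, because $q-q/|A|<q-1$ when $|A|<q$.

\textit{Lower bound}: Use \eqref{Eqn:Coset} with $n'=n$, a uniformly random homomorphism $\sH:A^n\to A^k$, and uniform dithers in $A^k$. By changing one symbol, a Tx can add any non-zero element to the value of $\alpha_j$. Let $\mathcal E\subseteq A^n$ consist of the words containing each non-zero element exactly $\lfloor\tau n/(|A|-1)\rfloor$ times. It suffices to show that the number $Z$ of $\mathbf e\in\mathcal E$ with $\sH\mathbf e=\delta$ is positive with probability tending to $1$, where $\delta$ is uniform and independent of $\sH$.

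Let $V\in A$ be zero with probability $1-\tau$, and otherwise uniform on the non-zero elements. Take $k=\lfloor nR/\log|A|\rfloor$ with $R<H(V)=h(\tau)+\tau\log(|A|-1)$. For $\mathbf v\in A^n$, the images of $\mathbf v$ under all homomorphisms $A^n\to A$ form a subgroup $A_{\mathbf v}$ containing every coordinate of $\mathbf v$. The vector $\sH\mathbf v$ is uniform on $A_{\mathbf v}^k$. With $\mathbf e,\mathbf e'$ independent and uniform on $\mathcal E$,
\[
\frac{\E Z^2}{(\E Z)^2}=\E\,[A:A_{\mathbf e-\mathbf e'}]^k\leq1+\sum_{A'<A}[A:A']^k\,2^{-nH(V\bmod A')+o(n)}.
\]
Here the sum is over proper subgroups, and we used that $\mathbf e\bmod A'$ is uniform on a type class. The term $A'=0$ vanishes as $n\to\infty$. For the other terms, strict concavity of the logarithm gives
\[
\lim_{\tau\to0}\frac{H(V\bmod A')}{H(V)}=1-\frac{|A'|-1}{|A|-1}>1-\frac{\log|A'|}{\log|A|}.
\]
So they also vanish when $\tau$ is small, and Chebyshev's inequality applies.

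\textit{Upper bound}: Consider the truncated codes. Measure degrees for Tx $2$ with respect to $\approx_2$, whose classes have size $v=q/|A|$. Tx $2$ is not autonomous, and every input density has norm $2^{O(w\ell_1)}$. By Prop.~\ref{Prop:Decay} with $J=\emptyset$, there is $k=O(w\ell_1)$ such that replacing each $f_{2,m_2}$ by $f_{2,m_2}^{\leq k}$ changes the success probability by $o(1)$. Each row of the square is a permutation. The resulting signed output density, relative to the uniform law, therefore has $2$-norm at most $\|f_{2,m_2}^{\leq k}\|_2$. By Cauchy--Schwarz, the success probability is at most
\begin{equation}
\label{Eqn:LatinSuccess}
(M_1M_2)^{-1/2}\max_{m_2}\|f_{2,m_2}^{\leq k}\|_2+o(1).
\end{equation}

Put $\eta=q\tau$ and $\xi=\tau/(q-v)$. The noise $N_{1-\eta}$ now has the single-letter kernel
\[
W(y,x)=(1-\eta)\mathbf 1\{y=x\}+(\eta/v)\mathbf 1\{y\approx_2x\},
\]
whose non-zero entries are at least $\xi$. If $x^n$ and $s^n$ differ in at most $w$ positions, then $W^n(y^n,x^n)\leq\xi^{-w}\prod_t\max\{W(y_t,s_t),\xi\}$. Hence
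\[
N_{1-\eta}f_{2,m_2}(y^n)=\sum_{s^n}W^n\big(y^n,e_2(m_2,s^n)\big)\leq\xi^{-w}\big(1+(q-v)\xi\big)^n .
\]
Inequality \eqref{Eqn:Level} holds for any partition. Insert it in \eqref{Eqn:LatinSuccess}, and let $n\to\infty$ and $\tau'\downarrow\tau$. We obtain
\[
C_\Sigma(\tau)\leq\tau\log\frac{q-v}\tau+\log(1+\tau)+O(\tau^2\ell_1)=h(\tau)+\tau\log(q-v)+O(\tau^2\ell_1).\qedhere
\]
\end{proof}

Once the channel is known to be an abelian group, the structure of optimal codes follows quickly from the entropic form of Marton's conjecture. For independent $X,X'$ in an abelian group, let $d[X;X']=H(X-X')-\frac12H(X)-\frac12H(X')$. This quantity is symmetric, non-negative and satisfies the triangle inequality. Gowers, Green, Manners and Tao \cite{GGMT} proved that in a finite abelian group whose exponent divides $q$, there is a subgroup $\Lambda$ with $d[X;U_\Lambda],\,d[X';U_\Lambda]\leq c_q\,d[X;X']$. Here $U_\Lambda$ is uniform on $\Lambda$, and $c_q$ depends only on $q$.

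\begin{corollary}
\label{Cor:Codes}
Let $*$ be addition in an abelian group $A$ of order $q$, let the states be uniform, and let $0<\tau<1-1/q$. For any reliable codes of cost $\tau$ and sum rate $B(\tau)$, there are subgroups $\Lambda\leq A^n$ of index $2^{nB(\tau)+o(n)}$ such that $H(X_j^n\bmod\Lambda\,|\,\mathsf M_j)=o(n)$ for $j=1,2$.
\end{corollary}
\begin{proof}
Write $X_{j,m}$ for the input of Tx $j$ given message $m$. Reliability gives $H(Y^n|\mathsf M)\leq n[\log q-B(\tau)]+o(n)$. So \eqref{Eqn:Genie} is tight up to $o(n)$, and $\Delta(m_1,m_2)=d[X_{1,m_1};-X_{2,m_2}]$ has mean $o(n)$. Choose $(m_1^*,m_2^*)$ with
\[
\Delta(m_1^*,m_2^*)+\E_{m_1}\Delta(m_1,m_2^*)+\E_{m_2}\Delta(m_1^*,m_2)=o(n),
\]
and apply \cite{GGMT} to this pair. The triangle inequality gives $\E_md[X_{j,m};U_\Lambda]=o(n)$ for both $j$. Finally,
\[
d[X;U_\Lambda]=H(X\bmod\Lambda)+\tfrac12\big(\log|\Lambda|-H(X)\big),\qquad H(X)\leq H(X\bmod\Lambda)+\log|\Lambda| .
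\]
Thus both $H(X\bmod\Lambda)$ and $\big|\log|\Lambda|-H(X)\big|$ are at most $2d[X;U_\Lambda]$. Averaging over the messages completes the proof.
\end{proof}

\appendices
\section{Proof of Prop.~\ref{Prop:Decay}: Decay at High Degree}

By homogeneity, assume $\|f_i\|_2\leq1$ for all $i\notin J$. In Steps 1 to 4 we also assume $\|f_i\|_\infty\leq1$ for $i\notin J\cup\{j\}$. A \textit{move} is an ordered pair $(x,x')$ of inputs in a common cell of $\rho^J$. The reverse of a move is a move.

\medskip\noindent\textit{Step 1: A classical quadratic form.} For a channel with outputs $\omega_x$, input law $p$ and average output $\sigma$, define
\[
\Pi(x,x')=\tr\big(\omega_x\sigma^{-1/2}\omega_{x'}\sigma^{-1/2}\big),\qquad(\Pi F)(x)=\sum_{x'}p(x')\Pi(x,x')F(x'),
\]
with inverses taken on the support of $\sigma$. This is the Markov operator obtained by following the channel with the square-root measurement. It is self-adjoint and positive semidefinite, and hence $0\leq\Pi\leq I$. Its fixed functions are constant on the components of the graph $\{\Pi(x,x')>0\}$. The measurement distinguishes these components without error, so each cell lies in one component. Thus the fixed functions are constant on cells.

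H\"older's inequality gives $\|X\|_1\leq\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$ for $X$ supported on the support of $\sigma$. Therefore
\begin{equation}
\label{Eqn:Holder}
\Big\|\sum_xp(x)F(x)\omega_x\Big\|_1^2\leq\langle F,\Pi F\rangle .
\end{equation}

From now on, $\Pi$ is the operator of $\rho^J$. It is block diagonal in $x_J$, and each block is the operator of the channel obtained by fixing $x_J$. Condition on $x_J^n$, apply \eqref{Eqn:Holder} to the resulting product channel, and average using the triangle and Jensen inequalities. This gives
\begin{equation}
\label{Eqn:Form}
\|T(f_1\otimes\cdots\otimes f_K)\|_1^2\leq\langle F,\Pi^{\otimes n}F\rangle,\qquad F=\bigotimes_i\varphi_i,
\end{equation}
where $\varphi_i=\sqrt{f_i}$ for $i\in J$ and $\varphi_i=f_i$ otherwise. Every $\varphi_i$ has $2$-norm at most $1$.

\medskip\noindent\textit{Step 2: Duplicating the other Txs.} Think of each Tx as owning one \textit{slot}, which holds one symbol. We give each Tx $i\neq j$, in turn, $u$ slots instead of one. The constant $u$ is chosen in Step 3.

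Suppose the current form is $\langle F,O^{\otimes n}F\rangle$, where $0\leq O\leq I$ and $F=\varphi_i\otimes G$ with $\|G\|_2\leq1$. Let
\[
S=(\langle\varphi_i|\otimes I)\,O^{\otimes n}\,(|\varphi_i\rangle\otimes I)\geq0 .
\]
For $l\in[u]$, let $O_l$ act as $O$ on the $l$-th slot of Tx $i$ together with all slots of the other Txs. Put $O'=O_1\cdots O_u$ and $F'=\varphi_i^{\otimes u}\otimes G$. The Jensen and Cauchy--Schwarz inequalities give
\[
\langle G,SG\rangle^{2u}\leq\langle G,S^uG\rangle^2=\langle F',O'^{\otimes n}F'\rangle^2\leq\langle F',(O'^*O')^{\otimes n}F'\rangle .
\]
We continue with the operator $O'^*O'$. A positive semidefinite contraction preserves the norm of a vector only if it fixes that vector. So the fixed space of $O'^*O'$ is the intersection of the fixed spaces of the $O_l$.

After $K-1$ rounds, \eqref{Eqn:Form} becomes
\begin{equation}
\label{Eqn:Duplicated}
\|T(f_1\otimes\cdots\otimes f_K)\|_1^{\kappa}\leq\langle\Phi\otimes f_j,\,O^{\otimes n}(\Phi\otimes f_j)\rangle,
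\end{equation}
where $\kappa=2(2u)^{K-1}$, $\Phi=\bigotimes_{i\neq j}\varphi_i^{\otimes u}$ and $0\leq O\leq I$. The operator $O$ acts on functions of a configuration $(c,a)$. Here $a\in\CX_j$, and $c$ lists the symbols in the other slots. Every fixed function of $O$ is invariant under the following operation: choose one slot of each Tx, and if these slots hold $x$, replace $x$ by $x'$ for any move $(x,x')$.

\medskip\noindent\textit{Step 3: A configuration that hides Tx $j$.} We claim that for $u$ large enough there is a $c^*$ such that moves lead from $(c^*,a)$ to $(c^*,a')$ whenever $a\approx_ja'$. Take $c^*$ to contain every symbol of every Tx $i\neq j$ many times. The number of copies needed below depends only on the channel.

Let $\mathcal G_i$ be the graph on $\CX_i$ that joins $x_i$ to $x_i'$ for each move $(x,x')$. The graph $\mathcal G_j$ is connected, because Tx $j$ is not autonomous. Fix a spanning tree of $\mathcal G_j$, and for each of its edges fix one move and its reverse.

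By \eqref{Eqn:Equiv}, there is a list of moves whose differences $[x']-[x]$ add up to $[j,a']-[j,a]$. Insert tree moves so that the $j$-th coordinates of the list form a walk from $a$ to $a'$. The differences of the inserted moves add up to zero in the coordinates of Tx $j$. A tree carries no non-zero circulation, so each tree move is inserted as often as its reverse. The enlarged list therefore preserves the number of copies of each symbol of every other Tx. Executing it on distinct slots of those Txs leads from $(c^*,a)$ to some $(c',a')$. Here $c'$ is a rearrangement of $c^*$, and each slot of Tx $i$ has stayed within its component of $\mathcal G_i$.

It remains to undo the rearrangement. Suppose two slots of Tx $i\neq j$ hold $x_i$ and $x_i'$ for a move $(x,x')$. We exchange their contents as follows.
\begin{enumerate}
\item Using spare slots, bring the slot of Tx $j$ to $x_j$ along the tree.
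\item Choose spare slots of the remaining Txs that hold their symbols in $x$. Apply $(x,x')$ using the first slot of Tx $i$. Then apply $(x',x)$ using the second slot of Tx $i$ and the same slots of all other Txs.
\item Undo the tree moves.
\end{enumerate}
Nothing else has changed. If two symbols are joined by a longer path in $\mathcal G_i$, use a third slot that holds an intermediate symbol. Three exchanges along shorter paths then produce the required one. So every rearrangement within components can be carried out, and the claim follows.

\medskip\noindent\textit{Step 4: Tensorization.} Let $\mathsf E$ be the conditional expectation for the partition $\approx_j$. Let $\mathsf P$ be the orthogonal projection that applies $\mathsf E$ to the variable $a$ when $c=c^*$, and is the identity when $c\neq c^*$. By Step 3, the fixed space of $O$ lies in the range of $\mathsf P$. Choose $\theta\in(0,1)$ at least as large as every eigenvalue of $O$ other than $1$. Then
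\[
0\leq O\leq\theta I+(1-\theta)\mathsf P ,
\]
and this inequality is preserved by tensor powers.

The operator on the right is block diagonal in $c$. Given $c^n$, its $n$-th tensor power multiplies the component $(f_j)_U$ by $\theta^{n_U}$, where $n_U=|\{t\in U:c_t=c^*\}|$. The right side of \eqref{Eqn:Duplicated} is therefore at most
\[
\sum_U\|(f_j)_U\|_2^2\ \E\big[\Phi(c^n)^2\,\theta^{n_U}\big],
\]
where all slots are filled independently from the state distributions.

The factors of $\Phi^2$ from Txs outside $J$ are at most $1$. The remaining factors are $w$-close densities. Under their product, $c^n$ can be coupled with an IID sequence from which it differs in at most $Kuw$ positions. Let $\beta>0$ be the probability of $c^*$ under the state distributions. Then
\[
\E\big[\Phi^2\,\theta^{n_U}\big]\leq\theta^{-Kuw}\big(1-\beta(1-\theta)\big)^{|U|}.
\]
Only sets with $|U|\geq k$ contribute, so
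\begin{equation}
\label{Eqn:Bounded}
\|T(f_1\otimes\cdots\otimes f_K)\|_1\leq\epsilon,\qquad\text{where }\epsilon=\Big[\theta^{-Kuw}\big(1-\beta(1-\theta)\big)^k\Big]^{1/\kappa}.
\end{equation}

\medskip\noindent\textit{Step 5: Removing the boundedness assumption.} We show that in general the trace norm is at most $K\epsilon^{1/K}$. It is always at most $\prod_i\|f_i\|_1\leq1$, so we may assume $\epsilon<1$. Put $\zeta=\epsilon^{-1/K}$. For each $i\notin J\cup\{j\}$ in turn, set $f_i$ to zero wherever $|f_i|>\zeta$. The part removed has $1$-norm at most $\|f_i\|_2^2/\zeta\leq1/\zeta$, and all other factors have $1$-norm at most $1$. Applying \eqref{Eqn:Bounded} to the rescaled functions bounds the original trace norm by
\[
\zeta^{K-1}\epsilon+(K-1)/\zeta=K\epsilon^{1/K}.
\]
The numbers $u,\kappa,\theta,\beta$ depend only on the channel and on the pair $(j,J)$. There are finitely many such pairs, so constants $c_1,c_2$ can be chosen to serve for all of them. \hfill$\square$

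\end{document}
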